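\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ac}{\mathsf{AC}}
\newcommand{\acr}{\mathsf{ACR}}
\newcommand{\acn}{\mathsf{AC+}}
\newcommand{\GNN}[2]{\mathrm{GNN}_{#1}^{#2}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\bd}{\mathsf{b}}
\newcommand{\ML}{\mathcal{ML}}
\newcommand{\MLE}{\mathcal{ML}(\mathsf{E})}
\newcommand{\GML}{\mathcal{GML}}
\newcommand{\GMLC}{\mathcal{GMLC}}
\newcommand{\FOtwo}{\mathrm{FO}^2}
\newcommand{\Ctwo}{\mathrm{C}^2}
\newcommand{\Mod}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{R}}
\newcommand{\Nn}{\overline{N}}
\newcommand{\agg}{\mathsf{agg}}
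\newcommand{\comb}{\mathsf{comb}}
\newcommand{\cls}{\mathsf{cls}}
\newcommand{\mset}[1]{\{\!\!\{#1\}\!\!\}}

\title{A Direct Proof of the Correspondence Between Bounded\\ Graph Neural Networks and Fragments of First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) is bounded if its aggregation functions stop counting repeated inputs at a fixed threshold. Cuenca Grau, Feng, and Wa\l\k{e}ga showed that six families of bounded GNNs have the expressive power of four modal logics and of the two-variable logics $\FOtwo$ and $\Ctwo$. Their proof uses three model comparison games and a translation of $\Ctwo$ into a modal logic. We give a short, self-contained proof of all six equivalences that needs neither. It consists of one observation about a single layer and one induction in each direction. It also matches the parameters exactly: $L$ layers and threshold $k$ correspond to depth $L$ and counting rank $k$.
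\end{abstract}

\section{Introduction}

\emph{Graph neural networks} (GNNs) classify the nodes of a graph by repeatedly updating a vector stored at each node \citep{gilmer}. In the \emph{aggregate-combine} ($\ac$) architecture, an update depends on the vector of the node and on an aggregate of the vectors of its neighbours. The $\acr$ architecture adds an aggregate over all nodes, called a readout, and the $\acn$ architecture adds instead an aggregate over non-neighbours.

The ability of GNNs to tell two nodes apart is governed by colour refinement \citep{morris,xu}, and hence by two-variable logic with counting \citep{cfi}. A finer question is which node properties one network can decide on all graphs. \citet{barcelo} showed that $\ac$ networks express all of graded modal logic and that $\acr$ networks express all of $\Ctwo$. The converses fail, since a network can count without limit.

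\citet{cfw} obtained exact correspondences by putting a limit on this counting. Their main result (Corollaries 10, 15, and 20 of their paper) consists of the six equivalences in Table~\ref{tab:results}. To pass from networks to formulas, they define a game for each architecture, prove that the game characterises the logic, and prove that networks are invariant under it. To pass from $\Ctwo$ to networks, they invoke the expressive completeness of a modal logic with complex modalities, together with a normal form for that logic \citep{lsw,barcelo}.

Later treatments also go through an equivalence relation on pointed graphs. \citet{luo} extend the correspondence to aggregation over templates, using bisimulations and characteristic formulas in the style of \citet{otto}. Their logic is modal, so reaching $\Ctwo$ takes a further translation. The survey of \citet{survey} presents the case of max aggregation through bisimulations and characteristic formulas too. \citet{hauke} avoid games: using a normal form for $\Ctwo$, they show that colour refinement with capped multiplicities characterises indistinguishability at given depth and counting rank.

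\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Architecture & Aggregates over & Set-based & Bounded\\
\midrule
$\ac$ & neighbours & $\GNN{\s}{\ac}\equiv\ML$ & $\GNN{\bd}{\ac}\equiv\GML$\\[2pt]
$\acr$ & neighbours, all nodes & $\GNN{\s}{\acr}\equiv\MLE$ & $\GNN{\bd}{\acr}\equiv\GMLC$\\[2pt]
$\acn$ & neighbours, non-neighbours & $\GNN{\s}{\acn}\equiv\FOtwo$ & $\GNN{\bd}{\acn}\equiv\Ctwo$\\
\bottomrule
\end{tabular}
\caption{The six equivalences of \citet{cfw}}
\label{tab:results}
\end{table}

\paragraph{Contributions}
We prove all the equivalences in Table~\ref{tab:results} from the definitions. The proof uses no games, bisimulations, characteristic formulas of models, or normal forms, and it relies on no cited result. One construction turns formulas into networks and one turns networks into formulas. Both serve all three architectures, and the two-variable logics need only one additional counting step. The outcome is slightly sharper than the original: in both directions, $L$ layers and bound $k$ correspond to depth $L$ and counting rank $k$.

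The ingredients have precedents. Storing truth values of subformulas in node vectors is the method of \citet{barcelo}. Describing the states of a computation by formulas, round by round, goes back at least to \citet{hella}, who treat distributed algorithms on graphs of bounded degree. It is used for GNNs with finitely many possible vectors by \citet{benedikt}, and for counting automata by \citet{ahvonen}. Sorting the witnesses of a quantifier by their atomic relation to the current node is the idea behind the translation of \citet{lsw}. The closest argument to our two-variable step is that of \citet{hauke}, and what we call a view is one round of their refinement. Our contribution is to apply these ideas directly to the given formula and the given network, which makes the intermediate theorems unnecessary.

\section{Graphs and Classifiers}

We work in the setting of \citet{cfw}, with notation that covers the three architectures at once.

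\paragraph{Graphs}
Fix a dimension $d\geq 1$. A \emph{graph} $G=(V,E,\lambda)$ is finite, undirected, and loop-free, and carries a labelling $\lambda\colon V\to\{0,1\}^d$. A node $v$ has three \emph{scopes}: its neighbours $N(v)$, its non-neighbours $\Nn(v)=V\setminus(N(v)\cup\{v\})$, and the whole graph $U(v)=V$.

\paragraph{Node Classifiers}
A \emph{classifier} assigns a truth value to every pair $(G,v)$ with $v$ a node of $G$. For two families of classifiers, $\mathcal F\leq\mathcal F'$ means that every function computed in $\mathcal F$ is also computed in $\mathcal F'$, and $\mathcal F\equiv\mathcal F'$ means that both inequalities hold.

\paragraph{GNN Classifiers}
An \emph{architecture} $Y\in\{\ac,\acr,\acn\}$ is given by its set of scopes:
\[
\Sc_{\ac}=\{N\},\qquad \Sc_{\acr}=\{N,U\},\qquad \Sc_{\acn}=\{N,\Nn\}.
\]
A \emph{$Y$ layer} replaces a labelling $\lambda$ by real vectors with the labelling
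\[
\lambda'(v)=\comb\Big(\lambda(v),\ \big(\agg_R(\mset{\lambda(w)}_{w\in R(v)})\big)_{R\in\Sc_Y}\Big).
\]
Each \emph{aggregation function} $\agg_R$ maps finite multisets of vectors to vectors, and the \emph{combination function} $\comb$ maps vectors to vectors. These functions are arbitrary, subject to matching dimensions. The readout is $\agg_U$. A \emph{$Y$ network} applies $L\geq0$ such layers to the input graph and returns $\cls$ of the final label of $v$, where $\cls$ maps vectors to truth values.

\paragraph{Logic Classifiers}
The modal logic $\Mod^Y$ has the grammar
\[
\varphi ::= p_i \mid \neg\varphi \mid \varphi\wedge\varphi \mid \Diamond^R_j\varphi
\qquad (1\leq i\leq d,\ R\in\Sc_Y,\ j\geq1).
\]
Here $p_i$ holds at $v$ if $\lambda(v)_i=1$, and $\Diamond^R_j\varphi$ holds at $v$ if at least $j$ nodes of $R(v)$ satisfy $\varphi$. Thus $\Mod^{\ac}$ is graded modal logic $\GML$, and $\Mod^{\acr}$ is its extension $\GMLC$ with global counting. Allowing only $j=1$ gives, respectively, basic modal logic $\ML$ and its extension $\MLE$ with the global modality.

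The logic $\Ctwo$ is first-order logic over $p_1,\dots,p_d$, $E$, and equality, with only the variables $x,y$ and with quantifiers $\exists_j$ (``there are at least $j$'') for $j\geq 1$. Allowing only $j=1$ gives $\FOtwo$. A formula with no free variable other than $x$ is a classifier. In all these logics, an operator with $j=0$ would be trivially true, so nothing is lost by excluding it.

The \emph{depth} of a formula is the nesting depth of its modalities or quantifiers, and its \emph{counting rank} is its largest index $j$ (or $0$ if there is none). We write $\mathcal L_{L,k}$ for the classifiers of a logic $\mathcal L$ with depth at most $L$ and counting rank at most $k$.

\section{Bounded GNN Classifiers}

\begin{definition}[\citealp{cfw}]
Let $k\geq1$. An aggregation function is \emph{$k$-bounded} if its value does not change when all multiplicities above $k$ in its input are lowered to $k$. A network is $k$-bounded if all its aggregation functions are.
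\end{definition}

We write $\GNN{L,k}{Y}$ for the family of $k$-bounded $Y$ networks with $L$ layers. A $k$-bounded function is also $k'$-bounded for all $k'\geq k$, so the finitely many bounded functions of a network have a common bound. The \emph{bounded} and the \emph{set-based} networks are therefore
\[
\GNN{\bd}{Y}=\bigcup_{L,k}\GNN{L,k}{Y}
\qquad\text{and}\qquad
\GNN{\s}{Y}=\bigcup_{L}\GNN{L,1}{Y}.
\]

From now on, fix $Y$, $L\geq0$, and $k\geq1$. We first describe what one layer can see.

\begin{definition}
Suppose that all labels lie in a finite set $S$ of vectors. For $R\in\Sc_Y$ and $s\in S$, let $m_{R,s}(v)$ be the number of nodes in $R(v)$ with label $s$, and let $n_{R,s}(v)=\min(k,m_{R,s}(v))$. The \emph{view} of $v$ consists of its label and all the numbers $n_{R,s}(v)$. It is an element of the finite set $S\times\{0,\dots,k\}^{\Sc_Y\times S}$.
\end{definition}

\begin{proposition}\label{prop:layer}
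On graphs with labels in $S$, the updates performed by $k$-bounded $Y$ layers are exactly those of the form $\lambda'(v)=F(\text{view of }v)$, where $F$ is a function from views to vectors.
\end{proposition}

\begin{proof}
The view lists the label of $v$ and the input of each $\agg_R$ with multiplicities lowered to $k$, so it determines the output of a $k$-bounded layer. Conversely, let each $\agg_R$ map a multiset $M$ to the vector $(\min(k,M(s)))_{s\in S}$, where $M(s)$ is the multiplicity of $s$. This function is $k$-bounded, and the argument of $\comb$ is then the view. Let $\comb$ be $F$ on views and zero elsewhere.
\end{proof}

Views also suffice to compare sums of counts with thresholds up to $k$. For $I\subseteq\Sc_Y\times S$, $\varepsilon\in\{0,1\}$, and $j\leq k$,
\begin{equation}\label{eq:cap}
\varepsilon+\sum_{(R,s)\in I} m_{R,s}(v)\geq j
\quad\Longleftrightarrow\quad
\varepsilon+\sum_{(R,s)\in I} n_{R,s}(v)\geq j .
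\end{equation}
Indeed, if one of these counts $m_{R,s}(v)$ reaches $k$, then both sides are true, and otherwise the two sums are equal.

\section{Overview and Technical Approach}

By Proposition~\ref{prop:layer}, it is enough to relate views to formulas. Given a formula, we label each node with the truth values of the subformulas of depth at most $\ell$, and check that the view determines those of depth $\ell+1$. Given a network, we define each label that can occur after $\ell$ layers by a formula, and check that one more level of modalities defines each view. Section~\ref{sec:modal} does this for the modal logics. Section~\ref{sec:two} shows that the first construction accepts $\Ctwo$ formulas as they stand, which completes Table~\ref{tab:results}.

Each induction follows only the subformulas of one formula or the labels of one network. This is why we never need to compare two graphs or to classify formulas up to equivalence. Whenever we say that some data \emph{determine} a value, we mean that one function computes the value from the data, for all graphs and nodes.

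\section{Modal Logics}\label{sec:modal}

We begin by simulating formulas, with one layer per level of depth.

\begin{theorem}\label{thm:to-gnn}
$\Mod^Y_{L,k}\leq\GNN{L,k}{Y}$.
\end{theorem}

\begin{proof}
Let $\varphi\in\Mod^Y_{L,k}$. Let $\Phi_\ell$ consist of $p_1,\dots,p_d$ and of the subformulas of $\varphi$ of depth at most $\ell$ that begin with a modality. Let $t_\ell(v)\in\{0,1\}^{\Phi_\ell}$ record which members of $\Phi_\ell$ hold at $v$. We build a network whose labelling after $\ell$ layers is $t_\ell$. The input labelling is $t_0$.

A subformula of depth at most $\ell$ is a Boolean combination of members of $\Phi_\ell$, so $t_\ell(v)$ determines its truth at $v$. In particular, $t_L(v)$ determines the truth of $\varphi$, and this defines $\cls$.

By Proposition~\ref{prop:layer}, it remains to show that the view of $v$ under $t_\ell$ determines $t_{\ell+1}(v)$. The bits for $\Phi_\ell$ are part of the view. Any other bit belongs to a formula $\Diamond^R_j\psi$ with $j\leq k$ and $\psi$ of depth $\ell$. This formula holds at $v$ iff $\sum_s m_{R,s}(v)\geq j$, where $s$ ranges over the labels that make $\psi$ true. By \eqref{eq:cap}, the view determines whether this is so.
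\end{proof}

For the converse, we follow the layers of the network.

\begin{theorem}\label{thm:to-logic}
$\GNN{L,k}{Y}\leq\Mod^Y_{L,k}$.
\end{theorem}

\begin{proof}
Fix a network in $\GNN{L,k}{Y}$. We show by induction on $\ell\leq L$ that its labels after $\ell$ layers lie in a finite set $S_\ell$, independent of the graph, and that for each $s\in S_\ell$ some $\chi^\ell_s\in\Mod^Y_{\ell,k}$ holds exactly at the nodes labelled $s$. For $\ell=0$, take $S_0=\{0,1\}^d$ and conjunctions of literals.

For the inductive step, note that the condition $n_{R,s}(v)=i$ is expressed by
\[
\Diamond^R_i\chi^\ell_s\ \wedge\ \neg\Diamond^R_{i+1}\chi^\ell_s,
\]
with the first conjunct omitted if $i=0$ and the second omitted if $i=k$. Each view is therefore defined by a conjunction of such formulas and of one formula $\chi^\ell_s$ for the node's own label. This conjunction is in $\Mod^Y_{\ell+1,k}$. By Proposition~\ref{prop:layer}, the next label is a function $F$ of the view, and there are finitely many views. Let $S_{\ell+1}$ be the range of $F$, and let $\chi^{\ell+1}_t$ be the disjunction of the formulas of the views that $F$ maps to $t$.

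The network is equivalent to the disjunction of the $\chi^L_s$ with $s$ accepted by $\cls$, or to $p_1\wedge\neg p_1$ if there is no such $s$.
\end{proof}

Taking unions over $L$, first for all $k$ and then for $k=1$, gives the first two rows of Table~\ref{tab:results}.

\begin{corollary}\label{cor:modal}
$\Mod^Y_{L,k}\equiv\GNN{L,k}{Y}$. In particular,
\[
\GML\equiv\GNN{\bd}{\ac},\quad \ML\equiv\GNN{\s}{\ac},\quad
\GMLC\equiv\GNN{\bd}{\acr},\quad \MLE\equiv\GNN{\s}{\acr}.
\]
\end{corollary}

\section{Two-Variable Fragments}\label{sec:two}

Now let $Y=\acn$. A quantifier of $\Ctwo$ ranges over all nodes, and its body may mention both variables. The following example shows how a view can still evaluate it.

\begin{example}
Let $d=1$ and $k=2$, and consider $\exists_2 y\,(E(x,y)\leftrightarrow p_1(y))$ at a node $v$. The witnesses are the neighbours labelled $1$, the non-neighbours labelled $0$, and $v$ itself if its label is $0$. So the formula holds iff $(1-\lambda(v))+n_{N,1}(v)+n_{\Nn,0}(v)\geq2$.
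\end{example}

The same count works for every formula.

\begin{theorem}\label{thm:two}
$\Ctwo_{L,k}\leq\GNN{L,k}{\acn}$.
\end{theorem}

\begin{proof}
Let $\varphi\in\Ctwo_{L,k}$. A subformula that begins with a quantifier has at most one free variable. Say that it holds at $v$ if it is true when both variables are assigned $v$. Define $\Phi_\ell$ and $t_\ell$ as in Theorem~\ref{thm:to-gnn}, with quantifiers in place of modalities.

A subformula $\psi$ of depth at most $\ell$ is a Boolean combination of atoms over $E$ and $=$, and of members of $\Phi_\ell$ evaluated at $x$ or at $y$. Graphs are undirected and loop-free, so the truth of $\psi$ under $x\mapsto v$, $y\mapsto w$ is determined by
\begin{equation}\label{eq:data}
t_\ell(v),\quad t_\ell(w),\quad\text{and which of }\{v\},\ N(v),\ \Nn(v)\text{ contains }w.
\end{equation}
The case $\psi=\varphi$, $\ell=L$, $w=v$ defines $\cls$.

As before, it remains to show that the view of $v$ under $t_\ell$ determines the truth of each new member of $\Phi_{\ell+1}$. By the symmetry between $x$ and $y$, we may take this member to be $\exists_j y\,\psi$, with $j\leq k$ and $\psi$ of depth $\ell$. Partition $V$ into $\{v\}$ and the sets $\{w\in R(v): t_\ell(w)=s\}$, for $R\in\{N,\Nn\}$ and labels $s$. By \eqref{eq:data}, the witnesses for $y$ form a union of these parts, and $t_\ell(v)$ determines which parts are taken. The number of witnesses is thus
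\[
\varepsilon+\sum_{(R,s)\in I}m_{R,s}(v),
\]
where $\varepsilon\in\{0,1\}$ and $I$ are determined by $t_\ell(v)$. By \eqref{eq:cap}, the view determines whether this number is at least $j$.
\end{proof}

In the other direction, $\Mod^{\acn}$ is just a notation for certain $\Ctwo$ formulas. Read $p_i$ as $p_i(x)$, and read $\Diamond^N_j\psi$ and $\Diamond^{\Nn}_j\psi$ as
\[
\exists_j y\,\big(E(x,y)\wedge\psi(y)\big)
\qquad\text{and}\qquad
\exists_j y\,\big(\neg E(x,y)\wedge x\neq y\wedge\psi(y)\big),
\]
where $\psi(y)$ is the reading of $\psi$ with $x$ and $y$ exchanged throughout. Depth and counting rank are unchanged. Theorems~\ref{thm:two} and~\ref{thm:to-logic} now give
\[
\Ctwo_{L,k}\ \leq\ \GNN{L,k}{\acn}\ \leq\ \Mod^{\acn}_{L,k}\ \leq\ \Ctwo_{L,k},
\]
and taking unions yields the last row of Table~\ref{tab:results}.

\begin{corollary}\label{cor:two}
$\Ctwo_{L,k}\equiv\GNN{L,k}{\acn}\equiv\Mod^{\acn}_{L,k}$. In particular, $\Ctwo\equiv\GNN{\bd}{\acn}$ and $\FOtwo\equiv\GNN{\s}{\acn}$.
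\end{corollary}

The equivalence of $\Ctwo$ with a modal logic over these graphs, which the original proof takes from \citet{lsw} and \citet{barcelo}, has appeared here as a consequence.

\section{Max-$k$-Sum Networks}

The proof of the six equivalences is complete. The networks built by \citet{cfw} have a particular form, which their theorem does not require, and we show that this form can be recovered as well.

\emph{Max-$k$-sum} aggregation \citep{tena} adds, in each coordinate, the $k$ largest entries of a multiset, or all entries if there are fewer than $k$. It is $k$-bounded, and for $k=1$ it is max aggregation. Let $\sigma(z)=\min(1,\max(0,z))$.

\begin{corollary}
Every classifier in $\GNN{L,k}{Y}$ is computed by a $Y$ network, possibly with more layers, in which all aggregations are max-$k$-sum, every combination function is an affine map followed by $\sigma$ in each coordinate, all layers after the first are identical, and $\cls$ reads one coordinate.
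\end{corollary}

\begin{proof}
Take an equivalent $\varphi\in\Mod^Y_{L,k}$ by Theorem~\ref{thm:to-logic}, and apply the construction of \citet{barcelo}, as adapted by \citet{cfw}. There is one coordinate $z_\psi$ for each subformula $\psi$. The first layer copies the input bits to the coordinates of the propositions and sets the others to $0$. With $a^R$ denoting the aggregate over $R(v)$, every later layer assigns to the coordinates of $p_i$, $\neg\psi$, $\psi\wedge\psi'$, and $\Diamond^R_j\psi$ the respective values
\[
\sigma(z_{p_i}),\qquad \sigma(1-z_\psi),\qquad \sigma(z_\psi+z_{\psi'}-1),\qquad \sigma(a^R_\psi-j+1).
\]
All coordinates stay in $\{0,1\}$, so $a^R_\psi$ is the number of nodes of $R(v)$ with $z_\psi=1$, capped at $k\geq j$. By induction on $h$, after $h$ such layers every subformula whose syntax tree has height at most $h$ has its truth value in its coordinate. Take $h$ to be the height of $\varphi$, and let $\cls$ read $z_\varphi$.
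\end{proof}

\section{Conclusion and Future Work}

We have derived the six correspondences between bounded GNNs and logics from the fact that a bounded layer computes an arbitrary function of a node's view. The derivation preserves depth and counting rank in both directions. It does not reprove the game characterisations of \citet{cfw}, which concern the logics alone and are not needed here.

Our translations make no attempt to be small. The aggregation in Theorems~\ref{thm:to-gnn} and~\ref{thm:two} has output dimension exponential in the size of the formula, and the number of labels in Theorem~\ref{thm:to-logic} may grow exponentially with each layer. It would be interesting to know how much of this growth is forced when the number of layers must equal the depth.

\begin{thebibliography}{99}

\bibitem[Ahvonen et~al.(2024)]{ahvonen}
Ahvonen, V.; Heiman, D.; Kuusisto, A.; and Lutz, C. 2024. Logical Characterizations of Recurrent Graph Neural Networks with Reals and Floats. In \emph{Proc.\ NeurIPS}. arXiv:2405.14606.

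\bibitem[Barcel\'o et~al.(2020)]{barcelo}
Barcel\'o, P.; Kostylev, E.~V.; Monet, M.; P\'erez, J.; Reutter, J.~L.; and Silva, J.~P. 2020. The Logical Expressiveness of Graph Neural Networks. In \emph{Proc.\ ICLR}.

\bibitem[Benedikt et~al.(2024)]{benedikt}
Benedikt, M.; Lu, C.-H.; Motik, B.; and Tan, T. 2024. Decidability of Graph Neural Networks via Logical Characterizations. In \emph{Proc.\ ICALP}.

\bibitem[Cai et~al.(1992)]{cfi}
Cai, J.-Y.; F\"urer, M.; and Immerman, N. 1992. An Optimal Lower Bound on the Number of Variables for Graph Identification. \emph{Combinatorica}, 12(4): 389--410.

\bibitem[Cuenca~Grau et~al.(2026)]{cfw}
Cuenca~Grau, B.; Feng, E.; and Wa\l\k{e}ga, P.~A. 2026. The Correspondence Between Bounded Graph Neural Networks and Fragments of First-Order Logic. In \emph{Proc.\ AAAI}. Extended version: arXiv:2505.08021.

\bibitem[Gilmer et~al.(2017)]{gilmer}
Gilmer, J.; Schoenholz, S.~S.; Riley, P.~F.; Vinyals, O.; and Dahl, G.~E. 2017. Neural Message Passing for Quantum Chemistry. In \emph{Proc.\ ICML}.

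\bibitem[Hauke and Wa\l\k{e}ga(2025)]{hauke}
Hauke, S.~P.; and Wa\l\k{e}ga, P.~A. 2025. Aggregate-Combine-Readout GNNs Are More Expressive Than Logic $\mathrm{C}^2$. arXiv:2508.06091.

\bibitem[Hella et~al.(2015)]{hella}
Hella, L.; J\"arvisalo, M.; Kuusisto, A.; Laurinharju, J.; Lempi\"ainen, T.; Luosto, K.; Suomela, J.; and Virtema, J. 2015. Weak Models of Distributed Computing, with Connections to Modal Logic. \emph{Distributed Computing}, 28(1): 31--53.

\bibitem[Kuusisto and Lutz(2026)]{survey}
Kuusisto, A.; and Lutz, C. 2026. Where Modal Logic Meets Machine Learning: Graph Neural Networks. arXiv:2612.02011.

\bibitem[Luo and Virtema(2026)]{luo}
Luo, H.; and Virtema, J. 2026. Unifying Approach to Uniform Expressivity of Graph Neural Networks. arXiv:2602.18409.

\bibitem[Lutz et~al.(2001)]{lsw}
Lutz, C.; Sattler, U.; and Wolter, F. 2001. Modal Logic and the Two-Variable Fragment. In \emph{Proc.\ CSL}.

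\bibitem[Morris et~al.(2019)]{morris}
Morris, C.; Ritzert, M.; Fey, M.; Hamilton, W.~L.; Lenssen, J.~E.; Rattan, G.; and Grohe, M. 2019. Weisfeiler and Leman Go Neural: Higher-Order Graph Neural Networks. In \emph{Proc.\ AAAI}.

\bibitem[Otto(2019)]{otto}
Otto, M. 2019. Graded Modal Logic and Counting Bisimulation. arXiv:1910.00039.

\bibitem[Tena~Cucala et~al.(2023)]{tena}
Tena~Cucala, D.; Cuenca~Grau, B.; Motik, B.; and Kostylev, E.~V. 2023. On the Correspondence Between Monotonic Max-Sum GNNs and Datalog. In \emph{Proc.\ KR}.

\bibitem[Xu et~al.(2019)]{xu}
Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019. How Powerful Are Graph Neural Networks? In \emph{Proc.\ ICLR}.

\end{thebibliography}

\end{document}
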